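# THE COST OF ASYMMETRY IN STOCHASTIC USER EQUILIBRIUM WITH LINK CAPACITY CONSTRAINTS: THE OPTIMAL EXPONENT FOR DETERMINISTIC BLACK-BOX METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Meng, Liu and Wang (2014) compute the multipliers of a capacity-constrained asymmetric stochastic user equilibrium (SUE) by solving a sequence of unconstrained SUE problems. This paper determines, up to logarithmic factors, how many such evaluations are needed in the worst case over networks of all sizes. It considers deterministic methods that observe only the spare capacities of the constrained links. The answer depends on an angle $\omega\in(0,\pi/2)$ that measures the asymmetry of the travel time Jacobian. For every two-way street law of angle $\omega$, we construct logit networks on which relative error $\varepsilon$ requires order $\varepsilon^{-\pi/(2\pi-2\omega)}$ evaluations. A new algorithm attains this exponent on every network of angle at most $\omega$, although the problem is nonlinear and has no objective function. For the travel time function tested by Meng, Liu and Wang, the optimal exponent is $0.6696\ldots$

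**Key words:** Stochastic user equilibrium; Link capacity constraints; Asymmetric travel times; Lower bound; Acceleration

## 1. INTRODUCTION

A flow threshold on a road link can be enforced by a Lagrangian multiplier, which acts as a toll or an added delay. For SUE with elastic demand and asymmetric travel times, Meng et al. (2014) showed that the multipliers solve a monotone variational inequality (VI). Its function $\Phi(u)$ gives the spare capacities under trial multipliers $u$. Each value of $\Phi$ costs a complete SUE computation. In the trial-and-error pricing of Meng and Liu (2011), each value costs a toll experiment.

The number of evaluations is therefore the natural measure of efficiency. This paper asks how far it can be reduced by replacing the prediction-correction (PC) algorithm of Meng et al. (2014) with another method that uses the same information.

### 1.1 Relevant Studies

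The two extreme cases are understood. With symmetric travel times, $\Phi$ is the gradient of a convex function. Relative error $\varepsilon$ then takes order $\varepsilon^{-1/2}$ evaluations, up to a logarithm (Nemirovsky, 1992; Nesterov, 2012). For a general monotone Lipschitz function, anchored methods take order $\varepsilon^{-1}$ evaluations, and this is optimal (Diakonikolas, 2020; Yoon and Ryu, 2021; Park and Ryu, 2022; Cai et al., 2024). Bhaskar et al. (2014) bound the number of toll queries in routing games in terms of network size. The bounds sought here are independent of that size.

Traffic models usually lie between the two extremes, because their asymmetry is limited. Hammond and Magnanti (1987) and Perakis (2007) measure asymmetry by comparing the Jacobian with its symmetric part, and the angle used below is a measure of this type.

For linear equations, the effect of such an angle on convergence is classical and follows from conformal mapping (Eiermann, 1993; Beckermann et al., 2005). Our exponent is the one that this theory suggests. It also corresponds to the stability limit of linear fractional differential equations (Matignon, 1996). Azizian et al. (2020) used spectral information to accelerate algorithms for games, with local guarantees in the nonlinear case. We know of no earlier global, dimension-free bound with exponent below 1 for nonlinear problems under a positive angle bound.

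Our lower bound adapts the chain construction and resisting oracle of Nemirovsky (1992) and Nesterov (2004). The upper bound uses the normal map of Robinson (1992) and the method of integral quadratic constraints, including its homotopy argument and exponential weights (Zames and Falb, 1968; Megretski and Rantzer, 1997; Boczar et al., 2015; Lessard et al., 2016). The constraints normally used to prove acceleration require a convex potential. Proposition 4 supplies one that does not.

### 1.2 Objective and Contributions

Let $0<\omega<\pi/2$ and

$$\alpha=2\left(1-\frac{\omega}{\pi}\right)\in(1,2).\tag{1}$$

With the definitions of Section 2, we prove two results.

**Lower bound.** Fix any two-way street law of angle $\omega$. Every deterministic black-box method needs at least $(448\varepsilon)^{-1/\alpha}$ evaluations in the worst case over logit networks built from that law and constant-time links. The network, its demand functions and its logit parameter depend on the method and on $\varepsilon$.

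**Upper bound.** An explicit method uses $O(\varepsilon^{-1/\alpha}\log^{20}(1/\varepsilon))$ evaluations on every network whose travel time Jacobian has angle at most $\omega$. The implied constant depends only on $\omega$.

Thus $1/\alpha$ is the optimal exponent for each such street law. Section 2 states the problem. Section 3 shows that $\Phi$ inherits the angle and constructs the hard networks. Section 4 gives the algorithm, Section 5 evaluates the exponent for standard travel time functions, and Section 6 concludes.

## 2. PROBLEM DESCRIPTION

### 2.1 Notation and Assumptions

Consider a directed network with link set $A$, link flows $v$ and continuously differentiable travel times $t(v)$. Each origin-destination (OD) pair $w$ may use all its simple paths, whose link-path incidence matrix is $\Delta_w$.

Perception errors are flow-independent with zero mean. The satisfaction $S_w$ is the expected minimum perceived path cost. It is concave, and its gradient is the vector of choice probabilities. We assume it is twice continuously differentiable. The demand function $D_w$ is bounded, continuously differentiable and non-increasing, and it vanishes at infinity.

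Loading the network at link costs $c$ gives the flows

$$\mathcal L(c)=\sum_w D_w\big(S_w(\Delta_w^Tc)\big)\,\Delta_w\nabla S_w(\Delta_w^Tc).$$

The matrix

$$B=-\nabla\mathcal L=-\sum_w\Delta_w\left(D_w'\,\nabla S_w\nabla S_w^T+D_w\nabla^2S_w\right)\Delta_w^T$$

is symmetric and positive semidefinite. Norms are Euclidean unless stated otherwise.

A real square matrix $J$ has **angle at most $\omega$** if, for every complex vector $z$,

$$\operatorname{Re}z^*Jz\ge0,\qquad|\operatorname{Im}z^*Jz|\le\tau\operatorname{Re}z^*Jz,\qquad\text{where }\tau=\tan\omega.\tag{2}$$

These matrices form a closed convex cone containing the symmetric positive semidefinite matrices. We need two elementary facts about them. Let $J_+$ and $J_-$ be the symmetric and skew parts of $J$.

First, taking $z=sp+iq/s$ in (2) and optimizing over $s>0$ gives $|p^TJ_-q|^2\le\tau^2(p^TJp)(q^TJq)$. With the Cauchy–Schwarz inequality for $J_+$, this yields

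$$\|Jz\|^2\le(1+\tau)^2\|J\|\operatorname{Re}z^*Jz.\tag{3}$$

Second, suppose $J_+$ is positive definite and of even order. The normal form of the skew matrix $J_+^{-1/2}J_-J_+^{-1/2}$ shows that $J$ is congruent to a direct sum of blocks

$$\begin{pmatrix}1&k\\-k&1\end{pmatrix},\qquad k\ge0.\tag{4}$$

The tangent of the angle of $J$ is the largest $k$. For a $2\times2$ matrix, the sine of the angle is therefore

$$\frac{|J_{12}-J_{21}|}{2\sqrt{\det J}}.\tag{5}$$

A **street law** is a positive, continuously differentiable function $\varphi$ on $\mathbb R_+^2$ such that the Jacobian $J(x,y)$ of $(\varphi(x,y),\varphi(y,x))$ is positive definite for $(x,y)\ne0$. Its angle is the supremum of the angles of these Jacobians.

A **$\varphi$-network** has three kinds of links:

- two-way streets $\{a,\hat a\}$ with $t_a=t_a^0\varphi(v_a/h_a,v_{\hat a}/h_a)$ and equal parameters in the two directions;
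- one-way links with $t_a=t_a^0\varphi(v_a/h_a,0)$;
- links with constant travel time.

In such a network, the angle of $\nabla t$ is at most the angle of $\varphi$.

### 2.2 Generalized SUE Conditions and Black-Box Methods

Suppose $n$ links have positive thresholds $H$, and let $E$ embed their coordinates in $\mathbb R^A$. For $u\in\mathbb R_+^n$, define $v(u)$ and $\Phi(u)$ by

$$v(u)=\mathcal L\big(t(v(u))+Eu\big),\qquad\Phi(u)=H-E^Tv(u).\tag{6}$$

The generalized SUE conditions of Meng et al. (2014) read

$$u^*\ge0,\qquad\Phi(u^*)\ge0,\qquad\Phi(u^*)^Tu^*=0.\tag{7}$$

An instance **has bounds $(L,R)$** if (7) has a solution with $\|u^*\|\le R$ and $\Phi$ is $L$-Lipschitz on $\Omega=[0,2R]^n$. The **relative error** of $u\ge0$ is

$$\operatorname{err}(u)=\frac1R\left\|u-\left[u-\frac{\Phi(u)}L\right]_+\right\|=\frac1R\left\|\min\left(u,\frac{\Phi(u)}L\right)\right\|.\tag{8}$$

This is the stopping quantity of the PC algorithm, taken on the orthant with step size $1/L$ and divided by $R$. By changing the units of time and flow, we set $L=R=1$.

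A **black-box method** is a deterministic procedure that is given $n$, the bounds, the tolerance $\varepsilon$, and the street law or an angle bound. It evaluates $\Phi$ exactly at adaptively chosen points of $\mathbb R_+^n$, and then outputs a point of $\mathbb R_+^n$. It has no other information about the network, and its arithmetic is unrestricted. The PC algorithm, run on the orthant or on a box fixed in advance, is such a method.

## 3. MATHEMATICAL MODEL

### 3.1 Angle Property of Vector Function $\Phi(u)$

The first proposition refines the monotonicity and differentiability results of Meng et al. (2014). Its existence and uniqueness part follows Cantarella (1997).

**PROPOSITION 1.** *If $\nabla t$ has angle at most $\omega$ everywhere, then $v(u)$ is unique and continuously differentiable, and $\nabla\Phi(u)$ has angle at most $\omega$.*

**PROOF.** Demand is bounded, so Brouwer's theorem gives a solution of (6). Let $v,v'$ be two solutions with generalized link costs $c,c'$. Monotonicity of $t$ and of $-\mathcal L$ forces $(v-v')^T(c-c')=0$. Since $B$ is symmetric and positive semidefinite, $B(c-c')=0$ along the segment from $c$ to $c'$. Hence $v=v'$.

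Write $J=\nabla t$. If $y=-BJy$, then $0\le y^TJy=-(Jy)^TB(Jy)$, so $y=-BJy=0$. Thus $I+BJ$ is invertible, and the implicit function theorem applies.

For complex $z$, put $y=\nabla v(u)z$ and $c=Jy+Ez$. Differentiating (6) gives $y=-Bc$. Therefore

$$z^*\nabla\Phi(u)z=-(c-Jy)^*y=c^*Bc+\overline{y^*Jy}.$$

Both terms lie in the sector defined by (2). □

The next proposition is a converse for affine functions. It matches values exactly at prescribed points, so that even exact evaluations cannot distinguish the network from the affine function.

**PROPOSITION 2.** *Let $\varphi$ have angle $\omega\in(0,\pi/2)$. Let $n$ be even, let $Q$ be an $n\times n$ positive definite matrix of angle less than $\omega$, and let $b\in\mathbb R^n$. Take a compact box $K\subset\mathbb R_+^n$, a finite set $U\subset K$ and $\vartheta>0$. There is a strongly connected $\varphi$-network with logit route choice and $n$ constrained links such that*

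$$\Phi(u)=Qu+b\quad(u\in U),\qquad\|\nabla\Phi(u)-Q\|\le\vartheta\quad(u\in K).$$

**PROOF.**

*Decomposition of $Q$.* Call a vector in $\mathbb R^n$ admissible if its entries are positive and sum to less than 1. Let $\bar p$ have all entries $1/(n+1)$. Choose linearly independent admissible vectors $p_w$, indexed by a set $W_c$ of size $n$, such that each map $u\mapsto p_w^Tu$ is injective on $U$. A generic choice has these properties.

For small $\beta>0$, the matrix

$$Q_1=Q-\beta\bar p\bar p^T-\beta\sum_{w\in W_c}p_wp_w^T$$

is still positive definite with angle less than $\omega$.

The matrix $J(x,x)$ is symmetric. By continuity, the angles of $J(x,y)$ with $x,y>0$ therefore cover $[0,\omega)$. Inversion preserves the angle by (5). The normal form (4) now gives

$$Q_1=\sum_{g=1}^{n/2}C_g^TJ_g^{-1}C_g,\tag{9}$$

where each $C_g$ is a $2\times n$ matrix and $J_g=J(x_g,x_g')$ with $x_g,x_g'>0$. Fix $\ell>0$ so small that adding $\ell$ times any row of any $C_g$ to $\bar p$ gives an admissible vector.

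*The network.* Take a one-way trunk link $(s,s')$, links $(s',r_i)$ for $i=0,\dots,n$, and two-way streets $\{a_g,b_g\}$ for $g=1,\dots,n/2$. The constrained links are $(s',r_i)$ with $i\ge1$.

The OD pairs are listed below. Every node called $d$ is a new node, and $\nu>0$ will tend to zero.

| OD pair $w$ | Exit node | Vector $p_w$ | Nominal demand $q_w^0$ |
|---|---|---|---|
| $(a_g,d_g)$ | $d_g$ | $\bar p+\ell\,(\text{row 1 of }C_g)^T$ | $x_g/\nu$ |
| $(s,a_g)$ | $b_g$ | $\bar p+\ell\,(\text{row 2 of }C_g)^T$ | $x_g'/\nu$ |
| $(s,d_0)$ | $d_0$ | $\bar p$ | $1/\nu$ |
| $(s',d_w)$, $w\in W_c$ | $d_w$ | $p_w$ | $1/\nu$ |

Put $p_{w0}=1-\sum_{i\ge1}p_{wi}$. Join each $r_i$ to the exit node of each pair $w$ by a link of constant time $-\nu^{-2}\ln p_{wi}$. Join each exit node to $s$. These return links and the links $(s',r_i)$ have constant time 1.

The network is strongly connected. A simple path cannot visit $s'$ twice, so every OD pair has exactly $n+1$ paths, one through each $r_i$. The pair $(a_g,d_g)$ uses street $g$ in one direction, and $(s,a_g)$ uses it in the other. All pairs outside $W_c$ use the trunk. The pairs in $W_c$ use only constant-time links.

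Give each street the parameters $h=1/\nu$ and $t^0=\ell^2/\nu$, so that its Jacobian at the nominal flows is $\ell^2J_g$. Give the trunk $h=1/\nu$, and choose its $t^0$ so that its slope at the nominal flow is $1/\beta$. Let the logit parameter be $\nu^2$.

Let $S_w^0$ be the satisfaction at the nominal flows and $u=0$. For $w\notin W_c$, set

$$D_w(S)=q_w^0-(S-S_w^0)/\nu\qquad\text{for }|S-S_w^0|\le\sqrt\nu.$$

For $w\in W_c$, set $D_w(S)=q_w^0-\beta(S-S_w^0)$ for $|S-S_w^0|\le1+\max_{u\in K}\|u\|_\infty$. For small $\nu$, these formulas are positive and extend to demand functions as in Section 2.1. Finally, set $H=b+\sum_wq_w^0p_w$, which is positive for small $\nu$.

*The limit $\nu\to0$.* With $u_0=0$, the multipliers add

$$\sigma_w(u)=-\nu^{-2}\ln\sum_{i=0}^np_{wi}e^{-\nu^2u_i}$$

to the satisfaction of pair $w$. Its probabilities of using the constrained links are $P_w(u)=\nabla\sigma_w(u)$. In $C^1(K)$, we have $\sigma_w(u)\to p_w^Tu$ and $P_w=p_w+O(\nu^2)$.

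For $w\notin W_c$, write the demand as $q_w^0+y_w$. On the linear part of $D_w$, the equilibrium equations are

$$\nu y_w+\theta_w(y)+\sigma_w(u)=0,\tag{10}$$

where $\theta_w(y)$ is the change in trunk and street time experienced by $w$.

Let $Y=\sum_{w\notin W_c}y_w$, and let $y_g\in\mathbb R^2$ collect the two deviations on street $g$. As $\nu\to0$, system (10) converges in $C^1$ on bounded sets to a linear system. Subtracting the equation of $(s,d_0)$ from the others puts that system in the form

$$Y/\beta+\bar p^Tu=0,\qquad\ell^2J_gy_g+\ell C_gu=0.\tag{11}$$

System (11) is nonsingular in $y$. By the implicit function theorem, (10) has a solution converging in $C^1(K)$ to that of (11). This solution is bounded, so it lies on the linear parts of the demand functions. By Proposition 1, it is the equilibrium.

Equations (9) and (11) give, in the limit,

$$\sum_{w\notin W_c}y_wp_w=Y\bar p+\ell\sum_gC_g^Ty_g=-(\beta\bar p\bar p^T+Q_1)u.$$

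The pairs in $W_c$ contribute a further deviation $-\beta\sum_{w\in W_c}p_wp_w^Tu$. Moreover, $q_w^0(P_w-p_w)=O(\nu)$ in $C^1(K)$. Hence $\Phi(u)\to Qu+b$ in $C^1(K)$.

*Exact matching.* For small $\nu$, the vectors $P_w(u)$ with $w\in W_c$ form a uniformly well-conditioned basis. For $u\in U$ we can therefore write

$$\Phi(u)-Qu-b=\sum_{w\in W_c}e_w(u)P_w(u),\qquad e_w(u)\to0.$$

Let $f_w$ be the Lagrange polynomial with $f_w(\sigma_w(u))=e_w(u)$ for $u\in U$. Its nodes converge to distinct points, so $f_w\to0$ in $C^1$ on bounded sets.

Add $f_w(S-S_w^0)$ to the formula for $D_w$. It remains positive and decreasing for small $\nu$, and we extend it as before. No travel time changes, because these pairs use only constant-time links. Thus $\Phi$ changes by exactly $-\sum_{w\in W_c}f_w(\sigma_w(u))P_w(u)$. This correction removes the errors on $U$ and tends to zero in $C^1(K)$. □

### 3.2 A Lower Bound on the Number of Evaluations

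**PROPOSITION 3.** *Let $\varphi$ have angle $\omega\in(0,\pi/2)$, and let $N\ge1$. For every black-box method making at most $N$ evaluations, there is a strongly connected logit $\varphi$-network with bounds $(1,1)$ on which the output $u$ satisfies*

$$\operatorname{err}(u)\ge\frac{1}{448\,N^{\alpha}}.$$

*The network has $O(N^2\log(N+1))$ constrained links.*

**PROOF.**

*A chain of angle $\omega$.* On the unit disk, define

$$s(z)=\left(\frac{1-z}{1+z}\right)^\alpha,\qquad\psi(z)=\frac{s(z)}{s(z)-1}=\sum_{k\ge-1}\psi_kz^k.$$

The only pole of $\psi$ is a simple pole at 0. The coefficients are real, and $\psi$ extends continuously to the unit circle.

On the circle, apart from $z=\pm1$, the number $-s(z)$ has argument $\pm\omega$ by (1). Since $1/\psi=1-1/s$, it follows that $|\psi|\le1$ and $|\arg\psi|\le\omega$ there.

Define $Z_{jk}=\psi_{k-j}$ for $j,k\ge0$, with $\psi_k=0$ for $k<-1$. By Parseval's identity, $\|Z\|\le1$ and

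$$\zeta^*Z\zeta=\frac1{2\pi}\int_{-\pi}^{\pi}\psi(e^{i\theta})\Big|\sum_k\zeta_ke^{-ik\theta}\Big|^2d\theta.$$

So $Z$ and its leading $d\times d$ sections $Z_d$ have angle at most $\omega$. They also have the chain property: a vector supported on indices at most $k$ is mapped to one supported on indices at most $k+1$.

Put $\rho=1-1/(2N)$ and $\mu=-\psi(\rho)$. As $s(\rho)=(4N-1)^{-\alpha}$, we have

$$(4N)^{-\alpha}\le\mu\le\tfrac12.$$

The operator $\mu I+Z$ maps the sequence $(\rho^k)_{k\ge0}$ to $-(\psi_{-1}/\rho)e_0$. The entries of this sequence from index $N$ onward carry a fraction $\rho^N\ge1/2$ of its norm.

This operator has norm at most 2 and is $\mu$-strongly monotone. By the Galerkin error bound, solving the same equation with $Z_d$ changes the solution by a relative error at most $2\rho^d/\mu$. After normalizing, we obtain some $d=O(N\log(N+1))$, a vector $x\in\mathbb R^d$ and a scalar $b_0$ with

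$$(\mu I+Z_d)x=b_0e_0,\qquad\|x\|=\tfrac13,\qquad\Big(\sum_{j\ge N}x_j^2\Big)^{1/2}\ge\tfrac17.\tag{12}$$

*Hiding the chain in the orthant.* Divide $n=2d(N+1)$ coordinates into $d$ blocks of size $2(N+1)$. Let $\bar u$ equal $|x_j|/\sqrt{N+1}$ on block $j$. We will choose unit vectors $V_j$, supported on block $j$, with $\|V_j\|_\infty\le1/\sqrt{N+1}$.

Such a vector can be made orthogonal to any $N+1$ given vectors. Indeed, intersect the cube $[-1,1]^{2(N+1)}$ with the orthogonality equations. A vertex of the intersection has at least $N+1$ entries equal to $\pm1$, and we normalize it.

With $V=(V_0,\dots,V_{d-1})$, put

$$Q=\tfrac12(\mu I+VZ_dV^T),\qquad u^*=\bar u+Vx.$$

Then $u^*\ge0$ and $\|u^*\|\le(\sqrt2+1)/3<1$. The matrix $Q$ has norm at most $3/4$ and is $(\mu/2)$-strongly monotone. Its angle is less than $\omega$ because $\mu>0$. By (12),

$$2Q(u-u^*)=\mu(u-\bar u)+VZ_dV^T(u-\bar u)-b_0V_0.\tag{13}$$

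We may assume that the method makes exactly $N$ queries. When it makes query $u^k$, choose $V_{k-1}$ orthogonal to $u^1-\bar u,\dots,u^k-\bar u$, and require the same of all later columns. By the chain property, (13) at $u^k$ depends only on $V_0,\dots,V_{k-1}$. We can therefore answer $Q(u^k-u^*)$ consistently.

Treat the output $u$ as query $N+1$, and then choose all remaining columns. For $j\ge N$ we have $V_j^T(u-u^*)=-x_j$. Hence $\|u-u^*\|\ge1/7$.

*The network and the error.* Apply Proposition 2 with $b=-Qu^*$ and $\vartheta=1/4$. Let $U$ consist of the queries, the output and $u^*$, and let $K\supseteq\Omega\cup U$. The resulting network has bounds $(1,1)$. The method receives the same answers on it and gives the same output.

Let $r=\min(u,\Phi(u))$. The vectors $u-r$ and $\Phi(u)-r$ are non-negative and complementary, so $(\Phi(u)-r)^T(u-r-u^*)\le0$. Since $\Phi(u)=Q(u-u^*)$,

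$$\tfrac\mu2\|u-u^*\|^2\le\Phi(u)^T(u-u^*)\le r^T\big(u-u^*+\Phi(u)\big)\le2\|r\|\,\|u-u^*\|.$$

Thus $\|r\|\ge\mu/28\ge N^{-\alpha}/448$. □

Meng et al. (2014) describe the convergence of the PC algorithm as linear. Proposition 3 shows that the constants of such a rate cannot be bounded in terms of $L$, $R$ and the street law alone.

## 4. SOLUTION ALGORITHM

The hard networks above are nearly affine, so nonlinear networks might conceivably be harder still. This section shows that they have the same exponent.

Constants $c,C>0$ and the constants in $O(\cdot)$ depend only on $\omega$. We assume $\varepsilon\le\varepsilon_0(\omega)$ for a sufficiently small $\varepsilon_0$. For a larger tolerance, run the method with $\varepsilon_0$.

Let $P$ be the projection onto $\Omega=[0,2]^n$. Set

$$\lambda=\ln\frac1\varepsilon,\qquad\eta=\frac1{(1+\tau)^2\lambda^2},\qquad\mu=\frac{\eta\varepsilon}4,\qquad\kappa=\lambda^{-11},$$

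$$\alpha_1=\alpha-\frac4{\pi\lambda},\qquad\xi=(\kappa\mu)^{1/\alpha_1},\qquad\delta=\xi\lambda^{-6},\qquad N=\left\lceil\delta^{-1}\ln\frac1{\xi^8\mu}\right\rceil.$$

Define positive weights $G_j$ by

$$G(z)=\sum_{j\ge1}G_jz^j=\kappa z\,\big(1-(1-\xi)z\big)^{-\alpha_1}.\tag{14}$$

These weights first grow like $j^{\alpha_1-1}$ and later decay. Their sum is $G(1)=1/\mu$.

**Fractional averaging method**

**Step 0:** (Initialization) Evaluate $\Phi(0)$. Set $x^0=-\eta[\Phi(0)]_+$ and $k=0$.

**Step 1:** (SUE evaluation) Compute $T(x^k)$, where

$$T(x)=\eta\Phi(Px)+x-Px.$$

**Step 2:** (Update) Increase $k$ by one and set

$$x^k=x^0-\sum_{j=1}^kG_j\,T(x^{k-j}).\tag{15}$$

**Step 3:** (Stop check) If $k=N$, output $Px^N$. Otherwise, go to Step 1.

Proofs of acceleration usually rest on the fact that a gradient does no work around a closed path. The next proposition replaces that fact. It bounds the work around a path by filling the path with a harmonic surface.

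**PROPOSITION 4.** *Let $F:\mathbb R^n\to\mathbb R^n$ be 2-Lipschitz with $F(0)=0$, and let $\nabla F$ have angle at most $\omega_1<\pi/2$ almost everywhere. For a square-summable sequence $(y_k)_{k\in\mathbb Z}$, put $g_k=F(y_k)$ and*

$$\mathcal E_j=\sum_k(g_{k+j}-g_k)^T(y_{k+j}-y_k).$$

*Then, for $0<\sigma\le1/4$,*

$$\sum_kg_k^T(y_k-y_{k-1})+\tan\omega_1\Big(\sum_{j\ge1}w_j\mathcal E_j+C_0\sqrt\sigma\sum_k\|y_k\|^2\Big)\ge0,\tag{16}$$

*where $C_0$ is an absolute constant and*

$$w_1=\frac{2+\ln(1/\sigma)}\pi,\qquad w_j=\frac1{\pi(j^2-1)}\quad(j\ge2).$$

**PROOF.** By continuity, we may assume that the sequence has finite support. Mollifying $F$ and subtracting its value at 0 preserves the hypotheses, so we may also assume that $F$ is smooth. Since $F$ is monotone, every $\mathcal E_j$ is non-negative.

*Continuous paths.* Let $y(t)$ be smooth with compact support. Put $g(t)=F(y(t))$ and

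$$\mathcal E(r)=\int\big(g(t+r)-g(t)\big)^T\big(y(t+r)-y(t)\big)\,dt.$$

Let $X(t,s)$ be the Poisson extension of $y$ to the half-plane $s>0$, and let $\Gamma=F(X)$. Applying (2) to $z=X_t+iX_s$ gives

$$|\Gamma_s^TX_t-\Gamma_t^TX_s|\le\tan\omega_1\,\big(\Gamma_t^TX_t+\Gamma_s^TX_s\big).\tag{17}$$

We integrate over the half-plane. At distance $r$ from the origin, $\Gamma=O(1/r)$ and $\nabla X=O(1/r^2)$, so there are no boundary terms at infinity.

The expression inside the absolute value is $\partial_s(\Gamma^TX_t)-\partial_t(\Gamma^TX_s)$. Its integral is $-\int g^Ty'\,dt$. Since $X$ is harmonic, the bracket on the right integrates to

$$-\int g(t)^TX_s(t,0)\,dt=\frac1\pi\int_0^\infty\frac{\mathcal E(r)}{r^2}\,dr.$$

This equality follows from Parseval's identity and $\int_0^\infty|1-e^{i\theta r}|^2r^{-2}dr=\pi|\theta|$. Consequently,

$$\int g^Ty'\,dt+\frac{\tan\omega_1}\pi\int_0^\infty\frac{\mathcal E(r)}{r^2}\,dr\ge0.\tag{18}$$

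By mollification and dominated convergence, (18) also holds for Lipschitz paths with compact support.

*Sequences.* Let $y(t)$ move linearly from $y_{k-1}$ to $y_k$ on $[k,k+\sigma]$, and stay at $y_k$ on $[k+\sigma,k+1]$. Monotonicity gives

$$\int g^Ty'\,dt\le\sum_kg_k^T(y_k-y_{k-1}).$$

For $r\le1/2$, the interval $[t,t+r]$ meets at most one moving interval. Let $\chi_k(t)$ be $(t-k)/\sigma$ truncated to $[0,1]$, and put

$$f_k(t)=F\big(y_{k-1}+\chi_k(t)(y_k-y_{k-1})\big)^T(y_k-y_{k-1}).$$

Then

$$\mathcal E(r)=\sum_k\int\big(f_k(t+r)-f_k(t)\big)\big(\chi_k(t+r)-\chi_k(t)\big)\,dt.$$

Each $f_k$ is non-decreasing, and the total increases of the $f_k$ sum to $\mathcal E_1$. Hence $\mathcal E(r)\le r\min(1,r/\sigma)\mathcal E_1$, and

$$\int_0^{1/2}\frac{\mathcal E(r)}{r^2}\,dr\le\left(1+\ln\frac1\sigma\right)\mathcal E_1.$$

For $r>1/2$, replace $y(t)$ by the step function equal to $y_k$ on $[k,k+1)$. The squared $L^2$ distance between the two paths is at most $(4\sigma/3)\sum_k\|y_k\|^2$. Since $F$ is 2-Lipschitz, $\mathcal E(r)$ changes by at most an absolute constant times $\sqrt\sigma\sum_k\|y_k\|^2$.

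For the step function, $\mathcal E(r)=\sum_{j\ge1}(1-|r-j|)_+\mathcal E_j$. Integrate this against $r^{-2}$ on $(1/2,\infty)$. The coefficient of $\mathcal E_1$ is 1. For $j\ge2$, the coefficient of $\mathcal E_j$ is $\ln\big(j^2/(j^2-1)\big)\le1/(j^2-1)$. Substituting these bounds in (18) proves (16). □

**PROPOSITION 5.** *Suppose $\nabla t$ has angle at most $\omega\in(0,\pi/2)$ and the instance has bounds $(1,1)$. The fractional averaging method outputs $u$ with $\operatorname{err}(u)\le\varepsilon$ after $O(\varepsilon^{-1/\alpha}\log^{20}(1/\varepsilon))$ evaluations.*

**PROOF.** We have $1<\alpha_1<2$ and $1/\alpha_1=1/\alpha+O(1/\lambda)$. Hence $\xi^{-1}=O(\lambda^{13}\varepsilon^{-1/\alpha})$ and $N=O(\lambda^7/\xi)$, which gives the stated count. Also, $\xi\le\sqrt\varepsilon$, so $\xi$ is smaller than any fixed negative power of $\lambda$ when $\varepsilon$ is small.

*The angle of $T$.* The map $T$ is 2-Lipschitz. Almost everywhere,

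$$\nabla T=\eta\nabla\Phi\,\Pi+I-\Pi,$$

where $\Pi$ is a coordinate projection. Split a complex vector as $z=p+q$ with $p=\Pi z$. Then

$$z^*\nabla Tz=\zeta+\eta q^*\nabla\Phi\,p,\qquad\zeta=\eta p^*\nabla\Phi\,p+\|q\|^2.$$

By Proposition 1, $\zeta$ lies in the sector of angle $\omega$. By (3),

$$|\eta q^*\nabla\Phi\,p|\le\tfrac12(1+\tau)\sqrt\eta\,\operatorname{Re}\zeta=\frac{\operatorname{Re}\zeta}{2\lambda}.$$

Thus $\nabla T$ has angle at most $\omega_1=\omega+1/\lambda$, and in particular $T$ is monotone. Put $\tau_1=\tan\omega_1$.

*The error recursion.* The point $x^*=u^*-\eta\Phi(u^*)$ is a zero of $T$. Since $\Phi(u^*)\ge0$ and $\|\Phi(u^*)-\Phi(0)\|\le1$, we have $\|x^*-x^0\|\le1+\eta$.

The strongly monotone equation $T(\bar x)+\mu(\bar x-x^0)=0$ has a unique solution. Monotonicity gives $(x^0-\bar x)^T(\bar x-x^*)\ge0$. Therefore

$$\|\bar x-x^0\|\le1+\eta,\qquad\|T(\bar x)\|\le2\mu.\tag{19}$$

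Put $y_k=x^k-\bar x$ and $F(y)=T(\bar x+y)-T(\bar x)$. Continue (15) for all $k\ge0$. Because $G(1)=1/\mu$, it becomes

$$y_k+\sum_{j=1}^kG_jF(y_{k-j})=r_k,\tag{20}$$

with input $r_k=\big(\sum_{j>k}G_j\big)T(\bar x)$.

Extend sequences by zero to $k<0$, and write $\|y\|_\delta^2=\sum_ke^{2\delta k}\|y_k\|^2$. We claim that, for any input $r$, the solution of (20) satisfies

$$\|y\|_\delta\le\xi^{-4}\|r\|_\delta.\tag{21}$$

We first prove this under the assumption $\|y\|_\delta<\infty$, and then remove the assumption.

*A weighted inequality.* Let $g_k=F(y_k)$. Integrating (3) along segments, after mollification, gives $\mathcal E_1\ge c\sum_k\|g_k-g_{k-1}\|^2$. Add this to (16) with $\sigma=\xi^{12}$. The result has the form

$$\sum_{k,l}m_{k-l}\,g_k^Ty_l+C\xi^6\sum_k\|y_k\|^2\ge c\sum_k\|g_k-g_{k-1}\|^2.\tag{22}$$

Here $|m_j|=O(\lambda/j^2)$ for $j\ne0$. For $|\theta|\le\pi$,

$$\sum_jm_je^{-ij\theta}=1-e^{-i\theta}+|1-e^{-i\theta}|^2+\tau_1\sum_{j\ge1}w_j|1-e^{-ij\theta}|^2=i\theta+\tau_1|\theta|+O(\lambda\theta^2).$$

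The last step uses $w_1=O(\lambda)$, the expansion $w_j=1/(\pi j^2)+O(j^{-4})$ for $j\ge2$, and

$$\sum_{j\ge1}\frac{|1-e^{-ij\theta}|^2}{\pi j^2}=|\theta|-\frac{\theta^2}{2\pi}.$$

Since $F(0)=0$, inequality (22) also holds when all terms before an index $a$ are set to zero. Multiply that inequality by $e^{2\delta a}-e^{2\delta(a-1)}$ and sum over $a\in\mathbb Z$. A product with indices $k,l$ receives the weight

$$e^{2\delta\min(k,l)}=e^{\delta k}e^{\delta l}e^{-\delta|k-l|}.$$

For the sequences $e^{\delta k}y_k$ and $e^{\delta k}g_k$, the coefficients thus become $m_je^{-\delta|j|}$. This changes their Fourier series by $O(\lambda\delta\ln(1/\delta))=O(\lambda^2\delta)$. The right side acquires the symbol $c(2-2e^{-\delta}\cos\theta)$, which is at least a positive constant times $\theta^2$.

Finally, add the non-negative quantity $\beta\sum_ke^{2\delta k}g_k^Ty_k$ to the left side, with $\beta=\lambda^3\delta$. Let $\hat y(\theta)=\sum_ke^{(\delta-i\theta)k}y_k$, and define $\hat g$ and $\hat r$ likewise. We obtain, for some $c_1=c_1(\omega)>0$,

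$$\frac1{2\pi}\int_{-\pi}^\pi\Big(\operatorname{Re}(\hat g^*M\hat y)-c_1\theta^2\|\hat g\|^2\Big)d\theta+C\xi^6\|y\|_\delta^2\ge0,\tag{23}$$

where

$$M(\theta)=\beta+i\theta+\tau_1|\theta|+O(\beta/\lambda+\lambda\theta^2).$$

*The phase estimate.* Equation (20) gives $\hat y=\hat r-\hat G\hat g$, where $\hat G(\theta)=G(e^{\delta-i\theta})$. We show that

$$\operatorname{Re}(M\hat G)+c_1\theta^2\ge c\,\xi\lambda^{-15}\qquad(|\theta|\le\pi).\tag{24}$$

By conjugate symmetry, assume $\theta\ge0$. The number $(1-\xi)e^\delta$ lies between $1-\xi$ and $1-\xi/2$. Hence (14) shows that $|\hat G|$ is within constant factors of $\kappa(\xi+\theta)^{-\alpha_1}$, and that

$$\arg\hat G=-\theta-\alpha_1\chi,\qquad0\le\chi\le\min(\pi/2,\;C\theta/\xi).$$

*Case 1: $\theta\le\xi/\lambda$.* Here $\arg\hat G=O(1/\lambda)$, and $\arg M$ is within $O(1/\lambda)$ of $[0,\pi/2-\omega_1]$. Thus $|\arg(M\hat G)|\le\pi/2-\omega/2$.

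*Case 2: $\xi/\lambda\le\theta\le\lambda^{-3}$.* Both $\beta$ and $\lambda\theta^2$ are at most $\theta/\lambda^2$. Therefore $\arg M=\pi/2-\omega_1+O(\lambda^{-2})$. Since $\alpha_1\pi/2=\pi-\omega-2/\lambda$,

$$-\frac\pi2+\frac1\lambda-O(\lambda^{-2})\le\arg(M\hat G)\le\frac\pi2-\frac\omega2.$$

In both cases $|M|\ge c\beta$ and $|\hat G|\ge c\kappa$. Hence $\operatorname{Re}(M\hat G)\ge c\beta\kappa/\lambda=c\,\xi\lambda^{-15}$.

*Case 3: $\theta\ge\lambda^{-3}$.* Now $|M|\le C\lambda\theta$ and $|\hat G|\le C\kappa\theta^{-2}$. So $|M\hat G|\le C\theta^2/\lambda\le c_1\theta^2/2$, and (24) follows again.

We also have $|M|\le C\lambda$ and $|\hat G|\le G(e^\delta)\le\xi^{-2}$. In particular,

$$\|y\|_\delta\le\|r\|_\delta+\xi^{-2}\|g\|_\delta.$$

Substituting $\hat y=\hat r-\hat G\hat g$ in (23) and using (24) gives

$$c\,\xi\lambda^{-15}\|g\|_\delta^2\le C\lambda\|g\|_\delta\|r\|_\delta+C\xi^6\|r\|_\delta^2+C\xi^2\|g\|_\delta^2.$$

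The last term is absorbed on the left. Thus $\|g\|_\delta\le C\lambda^{16}\xi^{-1}\|r\|_\delta$, which proves (21) whenever $\|y\|_\delta$ is finite.

*Finiteness.* The argument above applies with the same constants to $sF$ for every $s\in[0,1]$. For $s=0$, (21) holds for every input.

Suppose it holds for every input at some $s$, and let $y$ solve (20) for $s'F$. Then $y$ also solves (20) for $sF$ with input

$$r_k-(s'-s)\sum_{j=1}^kG_jF(y_{k-j}).$$

The solution up to index $k$ depends only on the input up to index $k$. The norm truncated at that index therefore satisfies

$$\|y\|_{\delta,\le k}\le\xi^{-4}\big(\|r\|_\delta+2|s'-s|\,\xi^{-2}\|y\|_{\delta,\le k}\big).$$

If $|s'-s|\le\xi^6/4$ and $\|r\|_\delta<\infty$, it follows that $\|y\|_\delta<\infty$. Hence (21) holds at $s'$. Finitely many such steps reach $s=1$.

*The output.* For the actual input, (14) and (19) give

$$\|r\|_\delta\le2\mu\sum_jjG_je^{\delta j}\le\xi^{-3}.$$

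By (21), $\|x^N-\bar x\|\le\xi^{-7}e^{-\delta N}\le\mu$. Hence $\|T(x^N)\|\le4\mu$.

Since $Px^0=0$, the output $u=Px^N$ has norm at most $1+\eta+\mu<2$. The upper bounds of $\Omega$ are thus inactive, so $u=[x^N]_+$ and

$$\eta\Phi(u)=[-x^N]_++T(x^N).$$

As $\min(u,[-x^N]_+/\eta)=0$, we conclude that $\operatorname{err}(u)\le4\mu/\eta=\varepsilon$. □

The traffic model enters this proof only through Proposition 1. The same bound therefore holds for any complementarity problem (7) with bounds $(L,R)$ and a continuously differentiable function whose Jacobian has angle at most $\omega$.

## 5. NUMERICAL EXAMPLE

Consider the street law

$$\varphi(x,y)=1+k(x+\gamma y)^m,$$

with $k>0$, $0<\gamma<1$ and an integer $m\ge2$. At non-zero flows, its Jacobian is a positive multiple of

$$\begin{pmatrix}1&\gamma\\\gamma s&s\end{pmatrix},\qquad s=\left(\frac{y+\gamma x}{x+\gamma y}\right)^{m-1}\in\left[\gamma^{m-1},\gamma^{1-m}\right].$$

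Expression (5) is largest at the endpoints of this interval. It gives

$$\sin\omega=\frac{\gamma\,(1-\gamma^{m-1})}{2\sqrt{\gamma^{m-1}(1-\gamma^2)}}.\tag{25}$$

The Jacobian is positive definite at all non-zero flows exactly when the right side is less than 1. Table 1 evaluates (25) for several laws.

**Table 1.** Angles and optimal exponents

| $\gamma$ | $m$ | Angle $\omega$ | Exponent $1/\alpha$ |
|---|---|---|---|
| 0.5 | 2 | 11.8° | 0.535 |
| 0.5 | 3 | 25.7° | 0.583 |
| 0.8 | 4 | 27.0° | 0.588 |
| **0.5** | **4** | **45.6°** | **0.670** |
| 0.3 | 4 | 68.6° | 0.808 |

The bold row is eqn. (99) of Meng et al. (2014). Over networks built from that law, the optimal worst-case number of evaluations is $\varepsilon^{-e+o(1)}$, where

$$e=\frac{\pi}{2\pi-2\arcsin(7/\sqrt{96})}=0.6696\ldots$$

The three quartic rows show that a weaker influence of opposing traffic can make the problem harder. A smaller $\gamma$ allows the slopes in the two directions to differ more, and this enlarges the angle.

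## 6. CONCLUSIONS

This paper determined how far the evaluation count in the approach of Meng et al. (2014) can be reduced. For every street law of angle $\omega\in(0,\pi/2)$, the optimal exponent of $1/\varepsilon$ is $\pi/(2\pi-2\omega)$. Any such asymmetry rules out the exponent $1/2$ of the symmetric problem. It also leaves room to improve on the exponent 1 of general monotone problems.

The lower bound concerns deterministic methods that see only $\Phi$, on networks whose size grows with $1/\varepsilon$. It does not restrict methods that read the demand and travel time functions, and it does not count the work inside an SUE evaluation. The parameters in Section 4 were chosen to establish the exponent and are too conservative for practical use. Removing the logarithmic factors and treating randomized methods remain open.

## REFERENCES

Azizian, W., Scieur, D., Mitliagkas, I., Lacoste-Julien, S. and Gidel, G., 2020. Accelerating smooth games by manipulating spectral shapes. *Proceedings of AISTATS*.

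Beckermann, B., Goreinov, S.A. and Tyrtyshnikov, E.E., 2005. Some remarks on the Elman estimate for GMRES. *SIAM Journal on Matrix Analysis and Applications*, 27, 772-778.

Bhaskar, U., Ligett, K., Schulman, L.J. and Swamy, C., 2014. Achieving target equilibria in network routing games without knowing the latency functions. arXiv:1408.1429.

Boczar, R., Lessard, L. and Recht, B., 2015. Exponential convergence bounds using integral quadratic constraints. *Proceedings of the IEEE Conference on Decision and Control*.

Cai, Y., Oikonomou, A. and Zheng, W., 2024. Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. *Proceedings of ICML*.

Cantarella, G.E., 1997. A general fixed-point approach to multimode multi-user equilibrium assignment with elastic demand. *Transportation Science*, 31, 107-128.

Diakonikolas, J., 2020. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *Proceedings of COLT*.

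Eiermann, M., 1993. Fields of values and iterative methods. *Linear Algebra and its Applications*, 180, 167-197.

Hammond, J.H. and Magnanti, T.L., 1987. Generalized descent methods for asymmetric systems of equations. *Mathematics of Operations Research*, 12, 678-699.

Lessard, L., Recht, B. and Packard, A., 2016. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26, 57-95.

Matignon, D., 1996. Stability results for fractional differential equations with applications to control processing. *Computational Engineering in Systems Applications*, 2, 963-968.

Megretski, A. and Rantzer, A., 1997. System analysis via integral quadratic constraints. *IEEE Transactions on Automatic Control*, 42, 819-830.

Meng, Q. and Liu, Z., 2011. Trial-and-error method for congestion pricing scheme under side-constrained probit-based stochastic user equilibrium conditions. *Transportation*, 38, 819-843.

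Meng, Q., Liu, Z. and Wang, S., 2014. Asymmetric stochastic user equilibrium problem with elastic demand and link capacity constraints. *Transportmetrica A: Transport Science*, 10(4), 304-326.

Nemirovsky, A.S., 1992. Information-based complexity of linear operator equations. *Journal of Complexity*, 8, 153-175.

Nesterov, Y., 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

Nesterov, Y., 2012. How to make the gradients small. *Optima*, 88, 10-11.

Park, J. and Ryu, E.K., 2022. Exact optimal accelerated complexity for fixed-point iterations. *Proceedings of ICML*.

Perakis, G., 2007. The "price of anarchy" under nonlinear and asymmetric costs. *Mathematics of Operations Research*, 32, 614-628.

Robinson, S.M., 1992. Normal maps induced by linear transformations. *Mathematics of Operations Research*, 17, 691-714.

Yoon, T. and Ryu, E.K., 2021. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *Proceedings of ICML*.

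Zames, G. and Falb, P.L., 1968. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6, 89-108.
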